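# Lower and upper bounds on the number of deadheading edges for the length constrained K–drones rural postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Length Constrained K-Drones Rural Postman Problem, lines in the plane must be serviced by routes of length at most $L$. A drone can fly straight between any two points, so a discretized instance with $n$ vertices has about $n^2/2$ deadheading edges. The algorithm of Campbell, Corberán, Plana, Sanchis and Segura deletes edges with a test that looks only at the positions of the vertices. Without the length limit, $O(n/\varepsilon)$ edges chosen from the positions alone preserve the optimal cost within a factor $1+\varepsilon$.

We show how far any reduction based on positions can go when the limit is strict and extra drones are allowed. For every fixed $k$, we construct vertex sets on which $\Omega(n^{1+1/k})$ edges are needed to guarantee, for all choices of the lines, a constant factor below $k+1$. In particular, a constant factor below 2 can require a constant fraction of all the edges.

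For integer points within distance $\Phi$ of the depot, we prove that $O(k^2n^{1+1/k}\log^2\Phi)$ edges guarantee the factor $k+7$, and that $O(n\log\Phi)$ edges guarantee $\log_2\log_2\Phi+O(1)$. With $d$ edges per vertex, where $2^{(\log_2\log_2\Phi)^2}\le d\le\Phi$ and $\Phi$ is large, the best factor is $\min\{\log_d n,\ \log_2\log_d\Phi\}$ up to an additive constant.

**Keywords:** Drones, Rural Postman Problem, length constraints, sparsification, spanners, worst-case analysis.

## 1 Introduction

Drone arc routing problems, introduced in [3], ask for routes that service given lines with vehicles that are free to leave those lines. Routes have a limited length in the Length Constrained K-Drones Rural Postman Problem (LC K-DRPP) of [3, 4], and also in later inspection models ([6], [7]). Once finitely many entry points are chosen on the lines, the LC K-DRPP becomes the Length Constrained K-vehicles Rural Postman Problem (LC K-RPP). Its non-required edges form a complete graph.

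The starting point of this work is the algorithm of Campbell et al. [5]. Their formulation has $2K$ binary variables per non-required edge, so they thin out the graph before each call to their branch and cut. An edge $(i,j)$ is deleted if $c_{ij}\ge0.99(c_{ih}+c_{hj})$ for some other vertex $h$, and the constant is lowered to 0.95 for long edges. The test uses only the coordinates of the vertices. Read literally, it can isolate the depot: if the depot is $(0,0)$ and the only line joins $(0,1000)$ to $(1,1000)$, both edges at the depot qualify for deletion. This is easy to repair. Our question is what the best possible replacement for the test can guarantee.

Reduced graphs are common in routing. They underlie granular tabu search [15], and Fekete et al. [8] compare many geometric constructions experimentally. Hougardy and Schroeder [11] eliminate edges that lie in no optimal traveling salesman tour, and Zhong [16] analyzes their procedure on random points. Worst-case guarantees come from spanners. In the plane, $O(n/\varepsilon)$ edges preserve all distances within a factor $1+\varepsilon$ (see [13]), which answers our question if routes may exceed $L$ by that factor. We know of no earlier bounds for a strict limit.

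The closest work in technique concerns distance constrained vehicle routing. Nagarajan and Ravi [12] group customers by the slack that a visit leaves. Friggstad and Swamy [9], building on Blum et al. [2], work with the *regret* of a path and break paths into pieces of small regret. We use these ideas, together with random vertex levels in the style of Thorup and Zwick [14]. The two routing papers [9, 12] give approximation algorithms and do not study how many edges are needed.

Our main result is that a strict limit destroys the linear bound. A constant factor below 2 requires $\Omega(n^2)$ edges in the worst case, one below 3 requires $\Omega(n^{3/2})$, and one below $k+1$ requires $\Omega(n^{1+1/k})$. Such exponents are familiar from spanners of arbitrary metrics [1], but here they arise in the Euclidean plane. For integer coordinates, we also give two constructions that match the lower bound up to an additive constant in the factor, over the range of densities stated in Theorem 4. The lower bound concerns rules that see the vertices, and possibly $L$, but not the list of required edges. Some restriction is unavoidable, since an unrestricted rule could keep just the edges of an optimal solution.

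Section 2 defines the guarantee of a reduced graph. The lower bound is proved in Section 3, and the two constructions are given in Section 4. Section 5 combines these results, and Section 6 contains the conclusions. One longer proof is left to the Appendix.

## 2 The LC K–RPP on a reduced graph

Let $V$ be a set of $n$ points in the plane that includes the depot $o$, placed at the origin. An *instance on $V$* consists of a limit $L$ and a family $E_R$ of required edges with endpoints in $V$. Each $e=(u,v)\in E_R$ has a service cost $c_e^s\ge|uv|$. Required edges may be parallel, since different curves may share their endpoints. Deadheading from $u$ to $v$ costs the Euclidean distance $|uv|$.

A *route* is a closed walk from the depot. Each of its *steps* is a service or a deadheading flight, and its length is the sum of their costs. A solution is a family of routes of length at most $L$ that service all of $E_R$.

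Given a graph $H$ on $V$, the *reduced instance* allows deadheading only on the edges of $H$ and on the edges parallel to required ones. The latter are always present in the formulation of [5], and we do not count them in the number $|H|$ of edges. As usual, a walk that deadheads an edge more than twice can be shortened by deleting two of the traversals.

With a fixed fleet, a reduction may make the instance infeasible. To measure the damage, we allow any number of drones and compare costs. We say that $H$ has *guarantee* $\alpha$ if, for every feasible instance on $V$, the reduced instance has a solution that costs at most $\alpha$ times the original optimum.

Logarithms are binary unless a base is shown. We use two known results.

- **Spanners** (see [13]). For $0<\varepsilon\le1$, there is a graph on $V$ with $O(n/\varepsilon)$ edges in which any $u,v$ are joined by a path of length at most $(1+\varepsilon)|uv|$. It is called a $(1+\varepsilon)$-spanner.
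- **The Gallai–Milgram theorem** [10]. If a directed graph has no $s+1$ pairwise non-adjacent vertices, its vertices can be partitioned into at most $s$ directed paths.

## 3 A lower bound on the number of edges

**Theorem 1** *Let $k\ge1$ and $D\ge2$ be integers. There are a limit $L$ and a set $V$ of $n=2(k+1)D^k+1$ integer points, all within distance $D^{34\cdot2^k}$ of the depot, such that the following hold for every graph $H$ on $V$ with $|H|<D^{k+1}$.*

*(a) Some instance on $V$ with limit $L$, whose lines are $k+1$ disjoint straight segments, can be solved with one drone, while the reduced instance needs at least $k+1$. The optimal cost grows by a factor of at least $k+1-1/D$.*

*(b) For each integer $t\ge1$, there is an instance on $V$ with limit $L$ and at most $(t+1)n$ required edges, some of them parallel, in which every vertex except the depot is incident with a required edge, and whose optimal cost grows by a factor of at least $(k+1-1/D)\,t/(t+1)$.*

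For fixed $k$ we have $D^{k+1}=\Omega(n^{1+1/k})$. Part (a) describes a network of which only some lines need service. Part (b) shows that the bound survives when, as in [5], every vertex other than the depot lies on a required line.

### 3.1 The vertex set

Put $h_0=1$, $w_0=0$ and, for $j=1,\dots,k+1$,

$$s_j=8h_{j-1},\qquad w_j=2s_jD^j,\qquad h_j=2^{j+3}w_j^2 .$$

Let $R=h_{k+1}$ and $L=2R$. Since $h_j\le D^{3j+11}h_{j-1}^2$, induction gives $\log_Dh_j\le17\cdot2^j-3j-17$. Hence $R\le D^{34\cdot2^k}$.

A *site of row $j$* is a vertical segment from height $R-3h_j$ to height $R-h_j$. Its upper endpoint is its *tip*. A *block of order* 0 is one site of row 0 with abscissa 0. A block of order $j\ge1$ consists of

- $D$ blocks of order $j-1$, translated horizontally by $0,2s_j,\dots,2(D-1)s_j$, and
- $D^j$ sites of row $j$, with abscissae $0,s_j,\dots,(D^j-1)s_j$.

The set $V$ consists of the depot and the endpoints of the sites of one block of order $k$. Each of the rows $0,\dots,k$ has $D^k$ sites.

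Since $w_{j-1}\le s_j$, a block of order $j$ has width at most $w_j$. As $w_k^2\le R$, all vertices are within distance $R$ of the depot. For $1\le j\le k$ we also have:

**(P1)** Different blocks of order $j-1$ are at horizontal distance at least $s_j$.

**(P2)** The tip of a site of row $j$ is at distance at least $s_j$ from the depot and from every other site of a row $i\ge j$.

For (P1), the two blocks lie in different sub-blocks of some block of order $i\ge j$, and these are at least $2s_i-w_{i-1}\ge s_j$ apart. For (P2), use the spacing of row $j$, property (P1) for blocks of order $j$, and $h_{j+1}-h_j\ge s_j$.

### 3.2 Chains of sites

A *chain* is a sequence $p_0,\dots,p_k$ in which $p_j$ is a site of row $j$ in the block of order $j$ that contains $p_0$. We denote this block by $B_j$.

**Lemma 1** *For every chain there is a route of length at most $L-1$ that flies along each of its sites twice.*

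**Proof:** Fly upwards through $p_k,p_{k-1},\dots,p_0$ and return the same way. Regard the depot as the tip of a site $p_{k+1}$. The flight from the tip of $p_j$ to the bottom of $p_{j-1}$ has horizontal extent at most $w_j$ and vertical extent $h_j-3h_{j-1}\ge h_j/2$. Its length exceeds its vertical extent by at most $w_j^2/h_j=2^{-j-3}$. The total length is therefore at most $2(R-1)+1/4$. ♦

We call an edge *useful* for a chain if, for some $j\ge1$, it joins a point of $p_j$ to a point of $B_{j-1}$.

**Lemma 2** *A route of length at most $L$ that visits the tips of two sites of a chain contains an edge that is useful for this chain.*

**Proof:** Let $a$ and $b$ be the tips of $p_j$ and $p_i$, with $i<j$. Reversing the route if necessary, assume that $a$ comes first. Define the *loss* of a walk as its length minus the height that it gains. Losses are non-negative and additive. Since $b$ has height at least $R-h_{j-1}$ and $L=2R$, the walk from $a$ to $b$ has loss at most $2h_{j-1}$.

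Let $c'$ be the first vertex of this walk in one of the rows $0,\dots,j-1$, and let $c$ be its predecessor. The vertex $c$ is no higher than $a$. If $c\notin p_j$, then (P2) shows that the loss from $a$ to $c$ is at least $s_j=8h_{j-1}$. If $c'\notin B_{j-1}$, then, as $b\in B_{j-1}$, (P1) shows that the loss from $c'$ to $b$ is at least $s_j-3h_{j-1}=5h_{j-1}$. Both are impossible, so $(c,c')$ is useful. ♦

**Proof of Theorem 1:** Choose $p_0$ uniformly in row 0, and then each $p_j$ uniformly in row $j$ of $B_j$. For each $j\ge1$, the pair $(p_j,B_{j-1})$ is uniform over $D^j\cdot D^{k-j+1}=D^{k+1}$ possibilities. A given edge can be useful for only one $j$ and one such pair. The expected number of useful edges in $H$ is thus at most $|H|/D^{k+1}<1$. Fix a chain with none.

In both parts, every required edge joins the two endpoints of a site. By Lemma 2, no feasible route of the reduced instance services edges at two sites of the chain. Moreover, a route that reaches any site has length at least

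$$2(R-3h_k)\ge\Big(1-\frac1{(k+1)D}\Big)L. \tag{1}$$

(a) Require the sites $p_0,\dots,p_k$, with service costs equal to their lengths. One route suffices by Lemma 1, while the reduced instance needs $k+1$. The cost ratio follows from (1).

(b) Require every site. For each $j$, also require $2tD^k$ curves joining the endpoints of $p_j$, each longer than $p_j$ by at most $1/(2k+2)$. Service costs equal lengths. There are $(k+1)(2t+1)D^k\le(t+1)n$ required edges.

For each $m$, the $m$-th sites from the left in the $k+1$ rows form a chain. Hence, by Lemma 1, $D^k$ routes service the sites and $tD^k$ more routes service the curves.

A route that services three edges at a site of row $j$ crosses every height strictly between the ends of that site at least four times. Its length is then at least $2(R-h_j)+4h_j>L$. So each route of the reduced instance services at most two of the curves, and at least $(k+1)tD^k$ routes are needed. The ratio again follows from (1). ♦

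**Note 1** The proof of (a) is unchanged if $H$ also uses intermediate points on the sites. Shortcutting the routes after solving the reduced instance, as is done in [5], does not help either, because (1) still applies to each route.

**Note 2** Suppose that a rule keeps $O(n\log^cn)$ edges for a constant $c$, as do Delaunay triangulations, nearest neighbor graphs with a fixed number of neighbors, and the usual spanners. Taking $D$ to be a large enough fixed power of $k$ shows that its guarantee is $\Omega(\log n/\log\log n)$ for infinitely many $n$. The coordinates in these examples have $O(n)$ bits.

## 4 Reduced graphs that nearly attain the bound

In this section $V\subset\mathbb Z^2$, and every vertex has *radius* $r(v)=|ov|\le\Phi$, where $\Phi\ge2$. We say that $H$ *splits routes into $\alpha$* if, in every instance on $V$, the services of any route can be performed by at most $\alpha$ routes of the reduced instance, none longer than the original one. Such a graph has guarantee $\alpha$, and it turns a solution with $K$ drones into one with at most $\alpha K$.

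For $u,v\ne o$, let $\theta(u,v)\in[0,\pi]$ be the angle between them at the depot. Squared radii and cross products are integers. Hence distinct radii differ by at least $1/(2\Phi)$, and non-zero angles are at least $\Phi^{-2}$.

### 4.1 The nearest and farthest parts of a route

Following [9], the *regret* of a walk from $u$ to $v$ is its length minus $r(v)-r(u)$. Regret is non-negative and additive. Let $\operatorname{reg}(u,v)$ be the regret of the straight flight, which is the smallest possible. Let $\operatorname{reg}_H(u,v)$ be the least regret of a deadheading walk from $u$ to $v$ in the reduced instance.

Fix a route $W$ of length $\ell$ and a visit to a vertex $z$ of maximum radius. From now on,

$$R=r(z),\qquad\rho=\ell-2R,\qquad y(v)=R-r(v),\qquad x(u,v)=R\,\theta(u,v).$$

We call $y$ the *depth* and $x$ the *lateral distance*. A *short route* is a route of the reduced instance of length at most $\ell$.

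The visit to $z$ divides $W$ into two *sides*, both of which we read from the depot towards $z$. Their regrets add up to $\rho$. In particular, if $u$ precedes $v$ on a side, then $\operatorname{reg}(u,v)\le\rho$ and $y(v)\le y(u)+\rho/2$.

Write $\Delta=r(v)-r(u)$. The law of cosines gives

$$\operatorname{reg}(u,v)\,(|uv|+\Delta)=|uv|^2-\Delta^2=4r(u)r(v)\sin^2\big(\theta(u,v)/2\big). \tag{2}$$

Since $\theta/\pi\le\sin(\theta/2)\le\theta/2$ and $\pi\sqrt3<5.5$, we obtain

$$x(u,v)^2\le2\pi^2\operatorname{reg}(u,v)\,|uv|\quad\text{if } r(u),r(v)\ge R/2, \tag{3}$$

$$x(u,v)\le5.5\sqrt{\gamma\Delta}\quad\text{if } r(u),r(v)\ge R/2\text{ and }\operatorname{reg}(u,v)\le\gamma\le\Delta, \tag{4}$$

$$\operatorname{reg}(u,v)\le2x(u,v)^2/\Delta\quad\text{if } 0<r(u)<r(v)\le2R. \tag{5}$$

For $Y\ge0$, let $\operatorname{cap}(Y)$ be the part of $W$ between its first and last vertices of depth at most $Y$. Its length is at most $2Y+\rho$. Let $S(Y)$ consist of the services in $\operatorname{cap}(Y)$, together with the steps immediately before and after it if these are services. The sets $S(Y)$ grow with $Y$. Both ends of a service outside $S(Y)$ have depth greater than $Y$.

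**Lemma 3** *Let $H$ contain all edges at the depot and a $(1+\varepsilon)$-spanner, with $\varepsilon\le1/4$. Let $Y\ge\rho$ satisfy $9\varepsilon Y\le\rho$ or $9Y<1$. Then six short routes suffice to perform all services of $W$ if $Y\ge R/4$, and all services not in $S(R/4)\setminus S(Y)$ if $Y<R/4$.*

**Proof:** In the first case put $Y'=4Y$, so that $\operatorname{cap}(Y')=W$. In the second put $Y'=Y$. The cap has length at most $9Y$. Replace each of its deadheading steps by a spanner path, still regarded as one step. If $9Y<1$, there are no such steps. In either case the regrets of the two sides now add up to at most $2\rho$.

Consecutive steps of a side with total regret at most $\rho$, completed by two depot edges, form a route of length at most $2R+\rho$. On each side, consider the steps from the first service of $S(Y')$ onwards. One of these two sequences has regret at most $\rho$ and needs one route. As in [9, Lemma 2.2], break the other into its longest prefix of regret at most $\rho$, the next step, and the rest. The rest has regret at most $\rho$. The middle step needs a route only if it is a service, and then its regret is also at most $\rho$. Thus four short routes perform $S(Y')$.

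If $Y<R/4$, the services outside $S(R/4)$ lie in two initial parts of the sides, each ending at radius less than $3R/4$. Each part has length at most $3R/4+\rho\le R$. Using the spanner and returning directly to the depot gives a route of length at most $5R/4+3R/4\le\ell$. ♦

It remains to perform $S(R/4)\setminus S(Y)$ when $\rho\le Y<R/4$. In this case every vertex of $\operatorname{cap}(R/4)$ has depth at most $R/4+\rho/2$, and hence radius at least $R/2$.

### 4.2 Monotone edges

For $b=1,2,\dots$, divide the circle of directions into $2^b$ equal half-open *arcs*. Stop at the first $b$ for which the arcs have length at most $\Phi^{-2}/4$. This gives $O(\log\Phi)$ partitions.

Order $V\setminus\{o\}$ by radius, breaking ties arbitrarily. For each vertex $u$ and each partition, consider the arcs at most four positions away from the arc of $u$, including that arc. Join $u$ to the first vertex after $u$ in each of them. These $O(n\log\Phi)$ edges are the *monotone edges*.

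**Lemma 4** *Any two vertices $u,v\neq o$ of radius at most $R$ are joined by a path of monotone edges of length at most $|r(u)-r(v)|+3x(u,v)$.*

**Proof:** Let $u$ come before $v$, and put $\theta=\theta(u,v)$. If $\theta=0$, the finest partition provides a path along their common ray.

Otherwise, take the partition whose arcs have length in $(\theta/4,\theta/2]$. The arc of $v$ is at most four positions from that of $u$. So $u$ has a neighbor $u'$ in this arc that comes after $u$ and not after $v$. We have $\theta(u',v)\le\theta/2$ and $\theta(u,u')\le3\theta/2$. Repeating from $u'$, we reach $v$ with non-decreasing radii and total angle at most $3\theta$. By (2), the length of each edge is at most its increase in radius plus $R$ times its angle. ♦

**Theorem 2** *Let $V$ consist of $n$ integer points within distance $\Phi$ of the depot, and let $D\ge2$. There is a graph on $V$ with $O(n(D+\log\Phi))$ edges that splits routes into $\lceil\log(3+\log_D\Phi)\rceil+6$.*

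**Proof:** Take the depot edges, the monotone edges and a spanner with $\varepsilon=1/(1296D)$. Lemma 3 applies with $Y_0=\max\{144D\rho,1/10\}$, so we may assume that $Y_0<R/4$. Put

$$Y_i=\min\{R/4,\ D^{2^i-1}Y_0\}.$$

Then $Y_i=R/4$ as soon as $2^i\ge3+\log_D\Phi$. If $Y_i<R/4$, we have $\rho Y_{i+1}\le\rho DY_i^2/Y_0\le Y_i^2/144$. It suffices to perform $S(Y_{i+1})\setminus S(Y_i)$ with one short route.

Let $X$ be the sum of the lateral distances of the steps of $\operatorname{cap}(Y_{i+1})$. By (3) and the Cauchy–Schwarz inequality,

$$X\le\pi\sqrt{2\rho(2Y_{i+1}+\rho)}\le8\sqrt{\rho Y_{i+1}}\le2Y_i/3 .$$

On each side, fly from the depot to the first of the services in question, and follow $W$ to the end of the last one. Let $a$ and $a'$ be the two final vertices. Both lie in $\operatorname{cap}(Y_{i+1})$ and have depth greater than $Y_i$. The deadheading steps of $W$ that were followed also lie in this cap. Replace them by the paths of Lemma 4, and join $a$ to $a'$ by such a path.

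The distance $x(a,a')$ is at most the sum of the lateral distances of the steps of $W$ between $a$ and $a'$. So the resulting route has length at most

$$r(a)+r(a')+\rho+|r(a)-r(a')|+3X\le2(R-Y_i)+\rho+2Y_i=\ell .$$

If only one side has such services, return from its final vertex directly to the depot. The same bound holds. ♦

### 4.3 Link edges

The second construction has a factor that does not depend on $\Phi$.

A *sector* is the set of vertices $v\ne o$ whose directions lie in two consecutive arcs of one partition. Sectors have the following property.

**(P3)** The vertices within angle $\beta$ of a given vertex lie in a sector whose vertices have pairwise angles at most $8\beta$.

Indeed, if $\beta<\Phi^{-2}$, take the finest partition, whose sectors contain at most one ray. If $\beta\ge\pi/2$, take the whole circle. Otherwise, take arcs of length in $[2\beta,4\beta)$.

For each power of two $\tau\in[2^{-18}/\Phi,\Phi]$ and each integer $m$, the *band* of scale $\tau$ and index $m$ is $\{v:m\tau\le r(v)<(m+2)\tau\}$. A *link* is a pair $(Q,Q')$ of non-empty sets obtained by intersecting one sector with two bands of the same scale $\tau$, whose indices satisfy $3\le m'-m\le2^{18}$. Radii in $Q'$ exceed those in $Q$ by more than $\tau$. Each vertex belongs to $O(\log^2\Phi)$ links.

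Give each vertex a *level* $\operatorname{lev}(v)\in\{0,\dots,k-1\}$. The level of a set is the largest level in it, and a vertex attaining it is a *hub* of the set. For every link, join $p\in Q$ to $q\in Q'$ by a *link edge* if

$$\operatorname{lev}(p)+\operatorname{lev}(q)\ge\min\{\operatorname{lev}(Q),\operatorname{lev}(Q')\}. \tag{6}$$

In particular, a hub of either set is joined to all the vertices of the other.

**Lemma 5** *The levels can be chosen so that there are $O(k^2n^{1+1/k}\log^2\Phi)$ link edges.*

**Proof:** Put $D=n^{1/k}$. Choose the levels independently, with $\Pr(\operatorname{lev}(v)\ge s)=D^{-s}$ for $0\le s\le k-1$. Fix a link, a vertex $p\in Q$ and two levels $s,i$, and let $N=|Q'|$. We count the vertices $q\in Q'$ for which $\operatorname{lev}(p)=s$, $\operatorname{lev}(q)=i$ and $\operatorname{lev}(Q')\le s+i$.

If $s+i\ge k-1$, their expected number is at most $nD^{-(k-1)}=D$. Otherwise, with $\xi=D^{-s-i-1}$, it is at most $DN\xi(1-\xi)^{N-1}\le D$. Sum over $p,s,i$, and repeat with the roles of $Q$ and $Q'$ exchanged. The link contributes at most $k^2D(|Q|+|Q'|)$ edges in expectation. Summing over the links proves the claim. ♦

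Put $C=10^{10}$ and $\Gamma=C(5+2\log\Phi)$. Let $H$ consist of the depot edges, the monotone edges, the link edges and a spanner with $\varepsilon=1/(18\Gamma)$. Lemma 3 applies with $Y=2\Gamma\rho$. Assume that $Y<R/4$, and call the services of $S(R/4)\setminus S(Y)$ the *middle services*.

Denote the ends of a middle service $e$ by $u(e)$ and $v(e)$, with $r(u(e))\le r(v(e))$. If $e$ precedes $e'$ on a side, let $\rho(e,e')$ be the regret of that side from the beginning of $e$ to the end of $e'$. Call this pair *long* if $y(u(e'))\le y(v(e))/4$. Two middle services are *compatible* in the following cases.

- They are on the same side, $e$ precedes $e'$, and $\operatorname{reg}_H(v(e),u(e'))$ is at most $C\rho$ if the pair is long, or at most $C\rho(e,e')$ if it is not.
- They are on opposite sides, $r(v(e))\le r(v(e'))$, and $\operatorname{reg}_H(v(e),v(e'))\le y(v(e'))$.

**Lemma 6** *Among any $k+2$ middle services, two are compatible.*

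**Proof:** The proof is given in the Appendix. ♦

**Theorem 3** *Let $V$ consist of $n$ integer points within distance $\Phi$ of the depot, and let $k\ge1$ be an integer. There is a graph on $V$ with $O(k^2n^{1+1/k}\log^2\Phi)$ edges that splits routes into $k+7$.*

**Proof:** The graph $H$ above has the stated size by Lemma 5. Orient the compatible pairs in the order in which $W$ performs them. By Lemma 6 and the Gallai–Milgram theorem, at most $k+1$ directed paths cover the middle services. In view of Lemma 3, it suffices to turn each path into a short route.

Consider the services of the path that lie on one side, in their order from the depot. Fly from the depot to the end $u(e)$ of the first one. Perform each service from $u(e)$ to $v(e)$, and connect consecutive services by the walks given by their compatibility. The regret of this walk has three parts.

- The services contribute at most $\rho$, since performing a service outwards does not increase its regret.
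- The pairs that are not long contribute at most $2C\rho$, since each step of $W$ is counted in at most two of the numbers $\rho(e,e')$.
- Each long pair contributes at most $C\rho$.

If $(e,e')$ is long and the next long pair starts at $e''$, then

$$y(v(e''))\le y(u(e'))+\rho/2\le2y(u(e'))\le y(v(e))/2 .$$

Positive depths lie in $[1/(2\Phi),\Phi]$, so there are at most $2+2\log\Phi$ long pairs. The walk therefore has regret at most $\Gamma\rho$.

If the path uses one side only, return directly to the depot. The length is at most $2(R-Y)+\Gamma\rho\le\ell$. Otherwise the two walks end at vertices $v,v'$, say with $r(v)\le r(v')$. Their last services are consecutive on the path, so $v$ and $v'$ can be joined with regret at most $y(v')$. The resulting route has length at most

$$2r(v')+y(v')+2\Gamma\rho=2R-y(v')+Y\le\ell .\qquad ♦$$

## 5 The trade-off between size and cost

Let $\alpha^*(n,d,\Phi)$ be the infimum of the numbers $\alpha$ with the following property: every set $V$ of at most $n$ integer points within distance $\Phi$ of the depot has a graph with at most $d|V|$ edges and guarantee $\alpha$.

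**Theorem 4** *If $\Phi$ is sufficiently large, $n\ge2$ and $2^{(\log\log\Phi)^2}\le d\le\Phi$, then*

$$\alpha^*(n,d,\Phi)=\min\{\log_dn,\ \log\log_d\Phi\}+O(1),$$

*where the implied constant is absolute.*

**Proof:** Let $\mu$ be the minimum and put $\lambda=\log\log\Phi$. Then $0\le\mu\le\lambda$ and $\log d\ge\lambda^2$.

For the lower bound we may assume that $k=\lfloor\mu\rfloor-7\ge1$. Put $D=\lceil3(k+1)d\rceil$. Then $\log D\le\log d+\lambda\le(1+1/\lambda)\log d$, and hence

$$\log_Dn\ge\mu-1\ge k+1,\qquad\log_D\Phi\ge2^{\mu-1}\ge34\cdot2^k .$$

The set $V$ of Theorem 1 thus lies within distance $\Phi$ of the depot and satisfies $d|V|<D^{k+1}\le n$. So $\alpha^*\ge k$.

For the upper bound put $D=d/\log^3\Phi$, so that $\log D\ge(1-3/\lambda)\log d$. Theorem 2 gives at most $d|V|$ edges and the factor $\log\log_d\Phi+O(1)$. If $\mu=\log_dn$, then $k=\lceil\log_Dn\rceil\le\mu+O(1)$. In this case Theorem 3 gives the factor $k+7$ with $O(\lambda^2D|V|\log^2\Phi)$ edges, which is at most $d|V|$ for large $\Phi$. ♦

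## 6 Conclusions

We have studied the reduction of the deadheading graph that precedes the branch and cut in [5]. Under a strict length limit, no test based on vertex positions can always keep $o(n^2)$ edges and guarantee a constant factor below 2. More generally, the best factor is now known up to an additive constant in the range of Theorem 4.

These are worst-case results. The examples place lines close to the limit of the drones' range, and their coordinates grow doubly exponentially with the factor. Theorem 2 shows that this growth is necessary once a rule may keep a suitable multiple of $\log\Phi$ edges per vertex. The constants in Theorem 3 are far too large for practical use, and we have not tested the simpler graph of Theorem 2 computationally.

Three questions remain open: the exact additive constant, the best guarantee of graphs with $O(n)$ edges, and whether the factor $\log^2\Phi$ in Theorem 3 can be replaced by a power of $\log n$.

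## References

[1] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares, "On sparse spanners of weighted graphs", *Discrete & Computational Geometry* 9, 81-100 (1993).

[2] A. Blum, S. Chawla, D.R. Karger, T. Lane, A. Meyerson, and M. Minkoff, "Approximation algorithms for orienteering and discounted-reward TSP", *SIAM Journal on Computing* 37, 653-670 (2007).

[3] J.F. Campbell, Á. Corberán, I. Plana, and J.M. Sanchis, "Drone arc routing problems", *Networks* 72, 543-559 (2018).

[4] J.F. Campbell, Á. Corberán, I. Plana, J.M. Sanchis, and P. Segura, "Solving the length constrained K-drones rural postman problem", *European Journal of Operational Research* 292, 60-72 (2021).

[5] J.F. Campbell, Á. Corberán, I. Plana, J.M. Sanchis, and P. Segura, "Polyhedral analysis and a new algorithm for the length constrained K-drones rural postman problem", *Computational Optimization and Applications* 83, 67-109 (2022).

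[6] T. Corberán, I. Plana, and J.M. Sanchis, "The min max multi-trip drone location arc routing problem", *Computers & Operations Research* 174, 106894 (2025).

[7] J.M. Díaz-Báñez, J.M. Higes, A. Kasiuk, and I. Ventura, "Optimizing line segment inspection with limited-range drones", arXiv:2605.15765 (2026).

[8] S.P. Fekete, P. Keldenich, D. Krupke, and E. Niehs, "Edge sparsification for geometric tour problems", *Computing in Geometry and Topology*.

[9] Z. Friggstad and C. Swamy, "Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing", *Proceedings of STOC* (2014). arXiv:1311.6024.

[10] T. Gallai and A.N. Milgram, "Verallgemeinerung eines graphentheoretischen Satzes von Rédei", *Acta Scientiarum Mathematicarum (Szeged)* 21, 181-186 (1960).

[11] S. Hougardy and R.T. Schroeder, "Edge elimination in TSP instances", *Lecture Notes in Computer Science* 8747, 275-286 (2014).

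[12] V. Nagarajan and R. Ravi, "Approximation algorithms for distance constrained vehicle routing problems", *Networks* 59, 209-214 (2012).

[13] G. Narasimhan and M. Smid, *Geometric Spanner Networks*, Cambridge University Press (2007).

[14] M. Thorup and U. Zwick, "Approximate distance oracles", *Journal of the ACM* 52, 1-24 (2005).

[15] P. Toth and D. Vigo, "The granular tabu search and its application to the vehicle-routing problem", *INFORMS Journal on Computing* 15, 333-346 (2003).

[16] X. Zhong, "Probabilistic analysis of edge elimination for Euclidean TSP", *Mathematics of Operations Research*. https://doi.org/10.1287/moor.2020.0299.

## A Appendix: Proof of Lemma 6

Suppose that $k+2$ middle services are pairwise incompatible. We will find a vertex of level at least $k$, which is a contradiction.

The end $v(e)$ of every middle service lies in $\operatorname{cap}(R/4)$. So does $u(e)$ if another middle service precedes $e$ on its side. These vertices have radius at least $R/2$ and depth greater than $Y\ge(C+1)\rho$. By (4), each such vertex $w$ satisfies

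$$x(w,z)\le5.5\sqrt{\rho\,y(w)}. \tag{7}$$

**Step 1. Ordering the services.** Let $e$ precede $e'$ on the same side, and put $v=v(e)$, $u=u(e')$ and $\Delta=r(u)-r(v)$. Incompatibility and the spanner give

$$C\rho(e,e')<\operatorname{reg}_H(v,u)\le2|vu|-\Delta=2\operatorname{reg}(v,u)+\Delta\le2\rho(e,e')+\Delta .$$

Therefore

$$r(u(e'))-r(v(e))>\rho(e,e'). \tag{8}$$

Now let $e,e'$ be on opposite sides, with $v=v(e)$, $v'=v(e')$ and $r(v)\le r(v')$. By Lemma 4 and (7),

$$y(v')<\operatorname{reg}_H(v,v')\le3x(v,v')\le33\sqrt{\rho\,y(v)} .$$

Squaring and using $\rho\le10^{-10}y(v')$ gives

$$y(v')<10^{-6}y(v). \tag{9}$$

Number the services $e_0,\dots,e_{k+1}$ by increasing radius of $v_j=v(e_j)$. By (8), this agrees with their order on each side. Call $j$ a *switch* if $e_{j-1}$ and $e_j$ are on opposite sides.

If $k+1$ is not a switch, discard $e_0$ and renumber. If $k+1$ is a switch and $k$ is not, discard $e_{k+1}$. Two cases remain:

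- **(A)** We have $e_0,\dots,e_k$, and $k$ is not a switch.
- **(B)** We have $e_0,\dots,e_{k+1}$, and both $k$ and $k+1$ are switches.

For $1\le j\le k$, put $u_j=v_j$ if $j$ is a switch, and $u_j=u(e_j)$ otherwise. Then

$$r(v_0)<r(u_1)\le r(v_1)<r(u_2)\le\dots\le r(v_{k-1})<r(u_k).$$

Put $Z_j=\{u_j\}$, except that $Z_k=\{v_k,v_{k+1}\}$ in case (B).

For $0\le i<j\le k$, call $(i,j)$ *plain* if none of $i+1,\dots,j$ is a switch. Let $\rho_{ij}=\rho(e_i,e_j)$ if $(i,j)$ is plain, and $\rho_{ij}=\rho$ otherwise. Put

$$T_{ij}=r(u_j)-r(v_i),\qquad\eta_{ij}=\sqrt{\rho_{ij}T_{ij}} .$$

None of these three numbers decreases when the interval $[i,j]$ is enlarged. If $(i,j)$ is not plain, (9) gives

$$y(u_j)<10^{-6}y(v_i),\qquad T_{ij}>(1-10^{-6})\,y(v_i). \tag{10}$$

For all $i<j$ and all $g\in Z_j$ we have

$$x(v_i,g)\le6\eta_{ij},\qquad0\le r(g)-r(u_j)\le2^{-17}T_{ij}. \tag{11}$$

For a plain pair, $g=u_j$ and this follows from (8) and (4). For any other pair it follows from (10), because $0\le y(g)\le y(u_j)$ and, by (7), $x(v_i,g)\le5.5(1+10^{-3})\sqrt{\rho\,y(v_i)}$.

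**Step 2. Vertices that are expensive to reach.** Call $(i,j)$ *admissible* if it is plain or if $j=k$. We claim that every admissible pair has a vertex $g_{ij}\in Z_j$ with

$$\operatorname{reg}_H(v_i,g_{ij})>C\rho_{ij}. \tag{12}$$

For a plain pair, take $u_j$ and use the incompatibility of $e_i$ and $e_j$. Now suppose that $(i,k)$ is not plain.

In case (B), one of $e_k,e_{k+1}$ is on the side opposite to $e_i$. Let $g_{ik}$ be its outer end, $v_k$ or $v_{k+1}$. Incompatibility gives $\operatorname{reg}_H(v_i,g_{ik})>y(g_{ik})>C\rho$.

In case (A), take $g_{ik}=u_k=u(e_k)$. If $e_i$ and $e_k$ are on the same side, they form a long pair by (10), and (12) follows. Otherwise, the deadheading edge parallel to $e_k$ has regret at most $\rho$ from $u_k$ to $v_k$. Hence

$$\operatorname{reg}_H(v_i,u_k)\ge\operatorname{reg}_H(v_i,v_k)-\rho>y(v_k)-\rho\ge C\rho .$$

**Step 3. Levels add up.** We prove the following statement by induction on $j-i$.

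*For every admissible $(i,j)$ there is a link $(Q_{ij},Q'_{ij})$, with $v_i\in Q_{ij}$ and $Z_j\subseteq Q'_{ij}$, such that:*

1. *any two vertices of $Q_{ij}\cup Q'_{ij}$ differ in radius by at most $2T_{ij}$ and are at lateral distance at most $100\eta_{ij}$;*
2. *$\operatorname{reg}(p,q)\le C\rho_{ij}/3$ for all $p\in Q_{ij}$ and $q\in Q'_{ij}$;*
3. *both sets have level at least $j-i$.*

Write $T=T_{ij}$, $\eta=\eta_{ij}$ and $g=g_{ij}$. Let $\tau$ be the power of two with $2^{-14}T<\tau\le2^{-13}T$. Since $1/(2\Phi)\le T\le\Phi$, both $\tau$ and $\tau/8$ are scales of bands.

Every new link used below has one of these two scales and lies in a sector of lateral diameter at most $100\eta$. Its radii are at most $R+2\tau\le2R$. By (5), every $p$ in its first set and $q$ in its second set satisfy

$$\operatorname{reg}(p,q)\le\frac{2(100\eta)^2}{\tau/8}\le2^{18}\cdot10^4\rho_{ij}\le C\rho_{ij}/3. \tag{13}$$

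Consider the vertices $w\in\{u_m,v_m:i<m<j\}$. Call $w$ *low* if $r(w)-r(v_i)<\tau/2$, and *high* if $r(u_j)-r(w)<\tau/2$.

Suppose that some $w$ is neither low nor high. Apply (11) to $(i,j)$, and also to $(i,m)$ if $w=u_m$ or to $(m,j)$ if $w=v_m$. It shows that $w$ and all of $Z_j$ are within lateral distance $12\eta$ of $v_i$. By (P3), these vertices and $v_i$ lie in a sector of lateral diameter at most $96\eta$.

Intersect this sector with the three bands of scale $\tau/8$ and indices $\lfloor8r(v_i)/\tau\rfloor$, $\lfloor8r(w)/\tau\rfloor$ and $\lfloor8r(u_j)/\tau\rfloor$. Consecutive indices differ by at least 4 and at most $2^{17}+1$, and the third band contains $Z_j$ by (11). We obtain two links that share their middle set. A hub of that set is adjacent to both $v_i$ and $g$. Then (13) gives $\operatorname{reg}_H(v_i,g)\le2C\rho_{ij}/3$, contradicting (12).

So every such $w$ is low or high. Let $a$ be the largest index in $\{i,\dots,j-1\}$ such that $a=i$ or $u_a$ is low. We define two vertices $f$ and $b$.

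- If $a=i$, put $f=v_i$. Otherwise $T_{ia}<\tau/2$. The pair $(i,a)$ is then plain, since otherwise (10) would give $T_{ia}>y(v_i)/2\ge T/2$. Let $f$ be a hub of $Q'_{ia}$.
- If $a+1=j$, put $b=g$. Otherwise $u_{a+1}$ is high, and hence so is $v_{a+1}$. Thus $T_{a+1,j}<\tau/2$. The pair $(a+1,j)$ is admissible, and we let $b$ be a hub of $Q_{a+1,j}$.

When $j=i+1$, neither definition uses the induction hypothesis. In all cases, the hypothesis and the adjacency of hubs give

$$\operatorname{lev}(f)+\operatorname{lev}(b)\ge j-i-1,\qquad\operatorname{reg}_H(v_i,f)\le C\rho_{ij}/3,\qquad\operatorname{reg}_H(b,g)\le C\rho_{ij}/3. \tag{14}$$

By property 1, within each of the two smaller links the radii differ by less than $\tau$, and lateral distances are at most $100\cdot2^{-7}\eta\le\eta$. Together with (11), this shows that each of the sets $\{v_i,f\}$ and $Z_j\cup\{b\}$ lies in a band of scale $\tau$. It also shows that all their vertices are within lateral distance $7\eta$ of $v_i$.

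The difference between the indices of the two bands is within 2 of $T/\tau$, so it lies between 3 and $2^{18}$. By (P3), there is therefore a link $(Q_{ij},Q'_{ij})$ of scale $\tau$ and lateral diameter at most $56\eta$, with $\{v_i,f\}\subseteq Q_{ij}$ and $Z_j\cup\{b\}\subseteq Q'_{ij}$. Its radii differ by at most $T+4\tau\le2T$. This proves property 1, and property 2 is (13).

If $(f,b)$ were a link edge, then (13) and (14) would give $\operatorname{reg}_H(v_i,g)\le C\rho_{ij}$, contradicting (12). So (6) fails for this pair, and

$$\min\{\operatorname{lev}(Q_{ij}),\operatorname{lev}(Q'_{ij})\}\ge\operatorname{lev}(f)+\operatorname{lev}(b)+1\ge j-i .$$

This proves property 3 and completes the induction.

The pair $(0,k)$ is admissible, so some vertex has level at least $k$. Since all levels are at most $k-1$, we have reached the desired contradiction. ♦
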